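# Certifying Robustness to Locally Bounded Adversaries within a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $r$-robustness of a network governs how many malicious nodes per neighborhood it can tolerate under local filtering, but deciding this property is coNP-complete. We study how much robustness must be given up in exchange for an efficiently checkable proof. We show that, for an absolute constant $C$, every $Cr\log n$-robust directed graph on $n$ nodes has a certificate of $r$-robustness that can be verified in polynomial time. The exponent of the logarithm is optimal, even for undirected graphs, unless coNP has nondeterministic quasi-polynomial-time algorithms. The certificates come from a fixed-point theorem, and we do not know how to find them efficiently. With the larger factor $O(\log^2 n)$, we give a deterministic polynomial-time algorithm.

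## I. Introduction

Can the operator of a large network be given a short proof that it will withstand attack? For classical fault-tolerant protocols the relevant quantity is connectivity, and disjoint paths provide the proof. Zhang and Sundaram [1] showed that connectivity says little about protocols in which each node simply discards the extreme values that it hears. They introduced *$r$-robustness* to take its place, and noted that they had no efficient way to check it.

Robustness has since become a standard hypothesis in resilient consensus [2], [5], and checking it has turned out to be coNP-complete [3]. A failure of robustness is witnessed by two sets of nodes. It is the guarantee, which is what the operator needs, that lacks a short witness.

This paper asks how much robustness must be sacrificed to obtain one. We prove three results.

1. A factor $O(\log n)$ suffices in every directed graph (Theorem 1). The certificate consists of random walks, each checked by a semidefinite program.
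2. For every $\varepsilon>0$, a factor $(\log n)^{1-\varepsilon}$ does not suffice unless coNP is contained in nondeterministic quasi-polynomial time (Theorem 2). Under this assumption, the optimal factor is therefore $(\log n)^{1-o(1)}$ to within the exponent.
3. With a factor $O(\log^2 n)$, a deterministic polynomial-time algorithm either proves robustness or exhibits two sets that refute it (Theorem 3).

The same bounds apply to the number of locally bounded adversaries tolerated by the W-MSR algorithm of [1].

The main obstacle is that information may need $\Omega(n)$ steps to cross a robust network, so a small error at each step cannot simply be summed. We overcome this with a Gaussian potential (Lemma 3), which bounds the accumulated error independently of the number of steps.

## II. System Model

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a directed graph with $n\ge2$ nodes, and let $\mathcal V_i$ be the set of in-neighbors of node $i$. Undirected graphs are a special case. Throughout, $r$ is a positive integer and $\lambda=\ln(4n)$.

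**Definition 1 ($r$-closed set, $r$-robust graph).** A nonempty set $\mathcal S\subseteq\mathcal V$ is *$r$-closed* if $|\mathcal V_i\setminus\mathcal S|<r$ for all $i\in\mathcal S$. In the language of [1], it is not $r$-reachable. The graph is *$r$-robust* if it has no two disjoint $r$-closed sets.

In W-MSR with parameter $2f$, each node discards up to $f$ high and $f$ low values and averages the rest. The algorithm is *$f$-local safe* if the normal nodes reach consensus within the range of their initial values whenever each has at most $f$ malicious neighbors. By [1, Theorems 1 and 2], $(2f+1)$-robustness is sufficient for this and $(f+1)$-robustness is necessary.

**Definition 2 (certification).** Robustness can be *certified with loss $K(n)$* if there is a polynomial-time verifier with the following properties.

- If it accepts $(\mathcal G,r)$ with some certificate, then $\mathcal G$ is $r$-robust.
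- If $\mathcal G$ is $\lceil K(n)r\rceil$-robust, then it accepts $(\mathcal G,r)$ with some certificate of polynomial size.

We write QP and NQP for deterministic and nondeterministic time $2^{(\log s)^{O(1)}}$ on inputs of size $s$.

## III. Certificates with Logarithmic Loss

### A. Previous Results on Determining Robustness

The paper [3] proved coNP-completeness and ruled out approximation within a factor below two, unless P = NP. Exact methods use enumeration [4] or integer programming [5], and take exponential time in the worst case. The sampling algorithm of [6] has additive error $\epsilon n$, which is informative only for dense graphs. Spectral bounds [7] and stronger, efficiently checkable properties [8] give sufficient conditions without a general approximation guarantee.

An $O(\sqrt n)$-approximation is known for the cut that minimizes the largest number of cut edges at a node [9]. Robustness is a different problem, because the two closed sets need not cover the graph. For example, take two cliques and a third group of nodes that listen to everyone, all of equal size. This graph is not 1-robust, yet every partition has a node with $\Omega(n)$ neighbors on the other side.

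To our knowledge, no multiplicative guarantee for robustness in general graphs has been published. Placing an approximation problem in NP $\cap$ coNP, as we do, has a well-known precedent for lattices [10].

### B. Description of the Certificate

Call $\mathcal R\subseteq\mathcal V$ *$d$-spreading* if the nodes outside $\mathcal R$ can be ordered so that each has at least $d$ neighbors that are in $\mathcal R$ or earlier in the order. Adding nodes greedily either produces this order or stops with a $d$-closed set disjoint from $\mathcal R$.

**Definition 3 (safe distribution).** A probability distribution $y$ on $\mathcal V$ is *$r$-safe for $u$* if $y(\mathcal V\setminus\mathcal S)\le1/4$ for every $r$-closed set $\mathcal S$ containing $u$.

The next lemma reduces our task to producing safe distributions. Its iteration is the perceptron argument [11].

**Lemma 1.** *Suppose that for every $d$-spreading set $\mathcal R$ and node $u$ we are supplied with a distribution on $\mathcal R$ that is $r$-safe for $u$. With polynomially many steps and requests, we can find either*

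*(a) two disjoint $d$-closed sets, or*

*(b) for each pair $u,u'$, averages $\bar y,\bar y'$ of $3n$ supplied distributions for $u$ and $u'$, respectively, with $\|\bar y-\bar y'\|_1<1$.*

*In case (b), $\mathcal G$ is $r$-robust.*

*Proof.* Fix $u,u'$, start with $D=0\in\mathbb R^{\mathcal V}$, and repeat the following $3n$ times. List the nodes as $v_1,\dots,v_n$ in nondecreasing order of $D$. Let $i$ be the least index for which $\{v_1,\dots,v_i\}$ is $d$-spreading. Then $\{v_i,\dots,v_n\}$ contains a $d$-closed set. If $\{v_i,\dots,v_n\}$ is not $d$-spreading, its complement also contains one, and we have (a).

Otherwise, request $y$ for $u$ on $\{v_1,\dots,v_i\}$ and $y'$ for $u'$ on $\{v_i,\dots,v_n\}$, and add $y-y'$ to $D$. Before this addition, $\langle D,y-y'\rangle\le0$, so $\|D\|_2^2$ grows by at most 2. At the end,
$$\|\bar y-\bar y'\|_1\le\sqrt n\,\|D\|_2/(3n)\le\sqrt{2/3}<1.$$

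Averages of safe distributions are safe. Disjoint $r$-closed sets $\mathcal S\ni u$ and $\mathcal S'\ni u'$ would give $\bar y(\mathcal S)\ge3/4$ and $\bar y'(\mathcal S)\le1/4$, contradicting (b). ∎

Now fix a $d$-spreading set $\mathcal R$, its order, and a node $u$. Call the nodes outside $\mathcal R$ *gates*. For each gate $v$, fix a set $I_v$ of $d$ neighbors that are in $\mathcal R$ or precede $v$.

A *walk* $p$ assigns to each gate a probability vector $(p_{vj})_{j\in I_v}$. It starts at $u$, moves from $v$ to $j$ with probability $p_{vj}$, and stops in $\mathcal R$. Let $\mu(v)$ be the probability that it visits $v$, and let $y$ be the distribution of its endpoint.

For vectors or scalars $(\psi_v)_{v\in\mathcal V}$, put $\Delta_v=\psi_v-\sum_jp_{vj}\psi_j$ at gates and $\Delta_v=\psi_v$ on $\mathcal R$. Telescoping along the walk gives
$$\psi_u=\sum_{v\in\mathcal V}\mu(v)\Delta_v.\tag{1}$$

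To test whether $y$ is safe, introduce vector variables $\mathbf 1$, $x_v$ for $v\in\mathcal V$, and $a_{vj}$ for each gate $v$ and $j\in I_v$. Let $X_v$ and $A_v$ be the Gram matrices of $(x_j)_{j\in I_v}$ and $(a_{vj})_{j\in I_v}$. Let $\mathcal Z$ be the set of Gram matrices of the whole family such that every vector has length at most 1 and, at every gate,
$$A_v\preceq X_v,\qquad A_v\preceq2r\,\mathrm{diag}(A_v).\tag{2}$$
The set $\mathcal Z$ is compact and convex, and it does not depend on $p$. Define
$$e_v=\sum_jp_{vj}a_{vj},\qquad\rho_v=x_v-\sum_jp_{vj}x_j+e_v,$$
$$\Phi(p,Z)=\sum_{v\notin\mathcal R}\mu(v)\langle\mathbf 1,e_v\rangle-n^2\sum_{v\notin\mathcal R}\|\rho_v\|^2.$$
Since $\Phi$ is linear in $Z$, the quantity $\mathrm{val}(p)=\max_{Z\in\mathcal Z}\Phi(p,Z)$ is the value of a semidefinite program.

**Lemma 2.** *If $\mathcal S$ is $r$-closed and contains $u$, then $y(\mathcal V\setminus\mathcal S)\le\mathrm{val}(p)$.*

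*Proof.* Use one-dimensional vectors, with $\mathbf 1=1$. Let $x_v$ be the probability that the walk started at $v$ never visits $\mathcal S$, so that $x_v=0$ on $\mathcal S$. Let $a_{vj}=x_j$ if $v\in\mathcal S$, and $a_{vj}=0$ otherwise. Then $\rho_v=0$, and $A_v$ equals $X_v$ or $0$. Fewer than $r$ of the $a_{vj}$ are nonzero at each gate, so Cauchy–Schwarz gives the second condition in (2). Finally, (1) gives $0=x_u=y(\mathcal V\setminus\mathcal S)-\sum_{v\notin\mathcal R}\mu(v)e_v$. ∎

### C. Analysis of the Certificate

It remains to find a walk of small value. The following lemma is the key tool. Here $g$ denotes a standard Gaussian vector.

**Lemma 3.** *Let $(\psi_v)$ be vectors in a Euclidean space. Suppose each gate has a number $\gamma_v\ge0$ such that, for all real numbers $(b_j)_{j\in I_v}$,*
$$\Pr\Big[\sum_jp_{vj}\,|b_j-\langle g,\psi_j\rangle|<\gamma_v\Big]\le\frac1{4n}.\tag{3}$$
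*Then*
$$\sum_{v\notin\mathcal R}\mu(v)\gamma_v\le\sqrt{2\lambda}\sum_{v\in\mathcal V}\mu(v)\|\Delta_v\|.$$

*Proof.* Put $\kappa=\sqrt{2\lambda}$. Define $b_v=\kappa\|\Delta_v\|$ on $\mathcal R$, and
$$b_v=\sum_jp_{vj}b_j+\kappa\|\Delta_v\|-\gamma_v$$
at gates. These numbers do not depend on $g$.

Each event $\langle g,\Delta_v\rangle>\kappa\|\Delta_v\|$ has probability at most $\frac12e^{-\kappa^2/2}=1/(8n)$. Together with the events in (3), these have total probability at most $3/8$. Hence some $g$ avoids all of them and also satisfies $\langle g,\psi_u\rangle\ge0$.

For this $g$, we claim that $s_v=b_v-\langle g,\psi_v\rangle$ is nonnegative at every node. This holds on $\mathcal R$. At a gate, induction along the order gives
$$s_v\ge\sum_jp_{vj}s_j-\gamma_v=\sum_jp_{vj}|s_j|-\gamma_v\ge0.$$
Thus $b_u\ge\langle g,\psi_u\rangle\ge0$. Applying (1) to $(b_v)$ proves the lemma. ∎

We apply this to a walk that gives each neighbor equal influence on a maximizer of its own semidefinite program.

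**Lemma 4.** *There is an absolute constant $C$ such that, if $d\ge Cr\lambda$, some walk has $\mathrm{val}(p)\le1/8$.*

*Proof.* We may assume there is a gate, so $r\le d<n$. Put $\zeta=1/(50n^2)$. For $Z\in\mathcal Z$, define a walk $P(Z)$ by
$$P(Z)_{vj}=\frac{\alpha_v}{\|a_{vj}\|+\zeta},$$
where $\alpha_v$ normalizes the sum to 1.

Consider the correspondence $(p,Z)\mapsto\{P(Z)\}\times\arg\max\Phi(p,\cdot)$. Its domain is compact and convex, its values are nonempty and convex, and its graph is closed. By Kakutani's theorem [12], it has a fixed point. Thus there are $p$ and $Z$ with $p=P(Z)$ and $\Phi(p,Z)=\mathrm{val}(p)$.

Let $E=\sum_{v\notin\mathcal R}\mu(v)\|e_v\|$. Then $\mathrm{val}(p)\le E\le n$. Also $\mathrm{val}(p)\ge0$, since $0\in\mathcal Z$. Hence $\sum_v\|\rho_v\|^2\le1/n$, and so $\sum_v\|\rho_v\|\le1$.

Since $p_{vj}\|a_{vj}\|\le\alpha_v$, condition (2) gives, for every choice of signs,
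$$\Big\|\sum_j\pm\,p_{vj}a_{vj}\Big\|\le\alpha_v\sqrt{2rd}.\tag{4}$$
In particular, this bounds $\|e_v\|$.

We apply Lemma 3 with $\psi_v=x_v$. If a gate has $\|a_{vj}\|<\zeta$ for some $j$, set $\gamma_v=0$. Such a gate has $\alpha_v<2\zeta$, so by (4) all such gates together contribute at most $2\sqrt2\,n^2\zeta<1/16$ to $E$.

At every other gate, $p_{vj}\|a_{vj}\|\ge\alpha_v/2$ for all $j$. We show that (3) holds with $\gamma_v=d\alpha_v/6$. Because $A_v\preceq X_v$, the vector $(\langle g,x_j\rangle)_j$ is distributed as $(\langle g,a_{vj}\rangle)_j$ plus an independent Gaussian vector. Condition on the latter and absorb it into $(b_j)$. It then suffices to consider
$$N(g)=\sum_jp_{vj}\,|b_j-\langle g,a_{vj}\rangle|.$$
Its mean is at least $\sqrt{2/\pi}\,d\alpha_v/2\ge d\alpha_v/3$. By (4), it is Lipschitz with constant $K=\alpha_v\sqrt{2rd}$. Gaussian concentration [13, Theorem 5.6] states that $\Pr[N\le\mathbb EN-t]\le e^{-t^2/(2K^2)}$. Therefore, for $C\ge144$,
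$$\Pr[N<d\alpha_v/6]\le e^{-d/(144r)}\le1/(4n).$$
Moreover, (4) gives $\gamma_v\ge\frac19\sqrt{d/r}\,\|e_v\|$.

We have $\Delta_v=\rho_v-e_v$ at gates. On $\mathcal R$ we have $\|\Delta_v\|\le1$, and $\sum_{v\in\mathcal R}\mu(v)=1$. Lemma 3 now yields
$$E-\tfrac1{16}\le9\sqrt{2\lambda r/d}\;(2+E).$$
Choose $C$ so that $9\sqrt{2/C}\le1/40$. Then $E\le1/8$. ∎

**Theorem 1.** *The robustness of directed graphs can be certified with loss $O(\log n)$.*

*Proof.* For every pair $u,u'$, the certificate lists $3n$ walks from $u$ and $3n$ walks from $u'$, each with its own $\mathcal R$, order and sets $I_v$. The verifier checks three things:

- each walk is well formed;
- an estimate of $\mathrm{val}(p)$ with error at most $1/32$ is at most $7/32$;
- the two average endpoint distributions are at $\ell_1$-distance less than 1.

Such an estimate is computable in polynomial time by the ellipsoid method [14]. Indeed, $\mathcal Z$ is bounded, has a polynomial-time separation oracle, and contains a ball of radius $n^{-O(1)}$. The center of this ball is the diagonal matrix with $\|\mathbf 1\|^2=\|x_v\|^2=1/2$ and $\|a_{vj}\|^2=1/4$.

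If the verifier accepts, every walk has value at most $1/4$. Its endpoint distribution is then safe by Lemma 2, and $\mathcal G$ is $r$-robust by the last assertion of Lemma 1.

Conversely, suppose $\mathcal G$ is $d$-robust with $d=\lceil Cr\lambda\rceil$. The function $\Phi$ is $n^{O(1)}$-Lipschitz in $p$, uniformly in $Z$. Hence the walks of Lemma 4 can be rounded to rational walks with $O(\log n)$ bits per entry and value at most $3/16$. Supply these walks to Lemma 1. Outcome (a) is impossible, and outcome (b) is a certificate that the verifier accepts. ∎

**Remark 1.** Distinguishing graphs that are not $r$-robust from graphs that are $\lceil Cr\lambda\rceil$-robust is thus a promise problem in NP $\cap$ coNP. It is not NP-hard under many-one reductions unless NP = coNP.

## IV. Tightness of the Logarithmic Loss

**Theorem 2.** *For every $\varepsilon\in(0,1)$, a quasi-polynomial-time reduction maps each sufficiently large 3SAT formula to an undirected graph on $n$ nodes with the following properties.*

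- *If the formula is satisfiable, the graph is not 2-robust.*
- *If it is unsatisfiable, the graph is $\lceil(\log n)^{1-\varepsilon}\rceil$-robust.*

*Consequently, robustness cannot be certified with loss $(\log n)^{1-\varepsilon}$ unless* coNP $\subseteq$ NQP. *It cannot be approximated within this factor in polynomial time unless* NP $\subseteq$ QP.

We first separate out the graph construction. A *rule system* has a finite set of *states* and a nonempty set of *rules* $(\nu;\nu_1,\dots,\nu_d)$. A rule has a head $\nu$ and $d$ options, which may coincide. A set of states is *stable* if it contains at least one option of each rule whose head it contains. It is *firm* if it contains all but at most one of the $d$ options of each such rule.

**Lemma 5.** *A rule system can be converted into an undirected graph, of size polynomial in $d$ and the size of the system, with the following properties. If there are two disjoint nonempty firm sets, the graph is not 2-robust. If every two nonempty stable sets intersect, it is $\lceil d/2\rceil$-robust.*

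*Proof.* Represent each state by a clique whose size is $2d^2$ times the number of rules. For each rule, select $d$ *ports* in the clique of its head. Join each port to one node in the clique of each of the $d$ options. The cliques are large enough that no node is used twice.

The cliques of a nonempty firm set form a 2-closed set, which proves the first claim.

A $\lceil d/2\rceil$-closed set that meets a clique misses fewer than $d/2$ of its nodes. It therefore contains a port of every rule with that head, and hence meets the clique of some option. So the states whose cliques it meets form a stable set. Finally, two such closed sets that meet the same clique must intersect. ∎

*Proof of Theorem 2.* We use the following consequence of the PCP and parallel repetition theorems [15], [16]. Given $d\ge2$, a formula of size $s$ can be converted in time $s^{O(\log d)}$ into a bipartite graph with label sets of size $d^{O(1)}$ and a map $\pi_{xx'}$ on each edge. A labeling satisfies the edge $(x,x')$ if $\pi_{xx'}$ sends the label of $x$ to the label of $x'$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies less than a $1/d^2$ fraction of the edges.

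Take $d=\lceil\log s\rceil^k$ for a fixed integer $k>1/\varepsilon$. Identify the vertices with points of $\{0,1\}^m$, where $m=O(\log d\log s)$. Identify the labels with elements of a field $\mathbb F$ of size $2^\ell>2md^2$, where $\ell=O(\log d)$. Any labeling extends to a multilinear polynomial $\Lambda:\mathbb F^m\to\mathbb F$.

**States.** Fix distinct $\theta_1,\dots,\theta_{2m+1}\in\mathbb F$. A *view* is a triple $T=(z_1,z_2,z_3)$ of points of $\mathbb F^m$. Let $c_T$ be the curve of degree at most 2 with $c_T(\theta_i)=z_i$ for $i=1,2,3$.

A *transcript* is a univariate polynomial $Q$ of degree at most $2m$, written as the string $(Q(\theta_1),\dots,Q(\theta_{2m+1}))$ of $B=(2m+1)\ell$ bits. It is *legal* for $T$ unless $(z_2,z_3)$ is an edge and $Q(\theta_2),Q(\theta_3)$ are not labels satisfying that edge.

A state is a tuple $(T,j,L_1,L_2)$, where $0\le j\le B$ and $L_1,L_2\subseteq\{0,1\}^j$ are disjoint. Its *size* $|L_1|+|L_2|$ must be at most $2d$. Strings in $L_c$ have *color* $c$.

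**Rules.** There are three kinds. In the first and third, a single option is repeated $d$ times.

1. *Extend.* If $j<B$ and the size is at most $d$, replace each string by its two one-bit extensions.
2. *Delete.* If the size exceeds $d$, fix $d$ of the strings. Each option deletes a different one.
3. *Transfer.* Suppose $j=B$, and the first $i\in\{1,2,3\}$ points of a view $T'$ are $c_T(\tau_1),\dots,c_T(\tau_i)$. There is a rule leading to every state $(T',i\ell,L_1',L_2')$ such that $(Q(\tau_1),\dots,Q(\tau_i))\in L_c'$ for every legal $Q\in L_c$ and $c=1,2$.

There are $2^{O(dB)}$ states and rules. Lemma 5 therefore gives a graph, constructible in quasi-polynomial time, with $\log n=O(d^{1+1/k}\log^2d)$. For large $s$, this implies $d/2\ge(\log n)^{1-\varepsilon}$.

**Satisfiable formulas.** Let $\Lambda$ extend a labeling that satisfies every edge. For $c=1,2$, take the states in which $L_c$ contains the first $j$ bits of the transcript $\Lambda\circ c_T$. These two sets are disjoint and nonempty. They are firm, because this transcript is legal and at most one option of a deletion rule removes its prefix.

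**Unsatisfiable formulas.** Let $\mathcal T$ be a nonempty stable set. Repeated deletion and extension show that any state in $\mathcal T$ can be *completed*. That is, $\mathcal T$ contains a state on the same view, with $j=B$ and size at most $d$, whose strings extend original strings of the same color.

Complete any state of $\mathcal T$, on a view $T$ say. Distinct transcripts agree at no more than $2m$ field elements, and $2md^2<|\mathbb F|$. So for some $\tau$, transcripts of different colors all take different values at $\tau$. Put $z=c_T(\tau)$. (Reducing several points to one in this way is familiar from interactive proofs [17].)

By transfer, $\mathcal T$ contains a state with $j=\ell$ on every view whose first point is $z$. In the states derived from these, the value at $z$ determines the color. Hence any transfer that retains this value keeps the two lists disjoint.

For each vertex $x$, complete the resulting state on $(z,x,x)$, and let $\mathcal L(x)$ be the set of second values of its strings. Then $|\mathcal L(x)|\le d$. By transfer, for every point $z''$:

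$(\ast)$ $\mathcal T$ contains a state on $(z,x,z'')$ with $j=2\ell$ whose second values all lie in $\mathcal L(x)$.

Define $z'$ and $\mathcal L'$ in the same way for a second nonempty stable set $\mathcal T'$. Some edge $(x,x')$ must satisfy
$$\pi_{xx'}(\mathcal L(x))\cap\mathcal L'(x')=\emptyset,$$
where list elements that are not labels are ignored. Otherwise, choosing labels at random from the lists would satisfy each edge with probability at least $1/d^2$.

In $\mathcal T$, complete the state $(\ast)$ on $(z,x,x')$. Transfer the values of its legal transcripts at $z$ and $x'$ to the view $(z,x',z')$, and complete again. By legality, all values at $x'$ lie in $\pi_{xx'}(\mathcal L(x))$. In $\mathcal T'$, complete the state $(\ast)$ on $(z',x',z)$. Its values at $x'$ lie in $\mathcal L'(x')$.

For each color, collect the triples of values at $(z,z',x')$ from both completed states. There are at most $2d$ triples. No triple receives both colors, since those from $\mathcal T$ are separated by the value at $z$, those from $\mathcal T'$ by the value at $z'$, and the two families by the value at $x'$.

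The triples therefore define a state on $(z,z',x')$, and both completed states transfer to it. Thus $\mathcal T\cap\mathcal T'\ne\emptyset$, and Lemma 5 applies.

The two consequences follow by running the reduction with $\varepsilon/2$ and taking $r=2$. ∎

## V. Constructing Certificates in Polynomial Time

The fixed point in Lemma 4 couples all of the gates. We now choose the weights one gate at a time, at the cost of a second logarithm. The rule suppresses neighbors with outlying influence, in the spirit of [18].

Fix $\mathcal R$ and the sets $I_v$ as before. We compute a distribution $y_v$ and a number $\beta_v\ge0$ at each node. For $w\in\mathcal R$, let $y_w$ be the point mass at $w$ and let $\beta_w=0$. Process each gate $v$, in order, as follows.

1. For $h\in[0,1]^{\mathcal V}$, write $\varphi_j(h)=\langle h,y_j\rangle-\beta_j$. Call positive weights $(W_j)_{j\in I_v}$ *admissible* if
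$$2rW_j\varphi_j(h)\le1+\sum_{i\in I_v}W_i|\varphi_i(h)|\quad\text{for all }j\text{ and }h.\tag{5}$$
2. Start from $W_j=1/(2r)$, which is admissible. While $\sum_jW_j<16n$ and some weight can be doubled without losing admissibility, double it.
3. Set $\eta_v=1/\sum_jW_j$ and $p_{vj}=\eta_vW_j$. Set $y_v=\sum_jp_{vj}y_j$ and $\beta_v=\eta_v+\sum_jp_{vj}\beta_j$.

Each gate requires $O(d\log n)$ doublings, and (5) is checked by linear programming. Each gate multiplies the common denominator by $n^{O(1)}$, so the procedure runs in polynomial time.

**Lemma 6.** *If $\mathcal S$ is $r$-closed and $v\in\mathcal S$, then $y_v(\mathcal V\setminus\mathcal S)\le\beta_v$.*

*Proof.* The claim holds on $\mathcal R$. At a gate, let $h$ be the indicator of $\mathcal V\setminus\mathcal S$. By induction, $\varphi_j(h)\le0$ for $j\in\mathcal S$, so fewer than $r$ of the $\varphi_j$ are positive. By (5),
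$$\sum_jp_{vj}\varphi_j=2\sum_jp_{vj}\max(\varphi_j,0)-\sum_jp_{vj}|\varphi_j|\le\eta_v.\qquad∎$$

**Lemma 7.** *There is an absolute constant $C'$ such that, if $d\ge C'r\lambda^2$, then $\beta_u\le1/4$ for every node $u$.*

The proof is in the Appendix. Lemmas 6 and 7 supply the safe distributions required by Lemma 1, which gives the following result.

**Theorem 3.** *Given a directed graph and $r$, a deterministic polynomial-time algorithm either establishes that the graph is $r$-robust or returns two disjoint $\lceil C'r\lambda^2\rceil$-closed sets. In particular, robustness can be approximated within a factor $O(\log^2n)$.*

For the last statement, try $r=1,2,\dots$ in turn. The case of zero robustness can be recognized separately, since a graph is 1-robust exactly when only one strongly connected component has no incoming edges.

The conditions from [1] quoted in Section II now give the following.

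**Corollary 1.** *Let $f\ge1$. If W-MSR is $f'$-local safe for some $f'\ge C\lambda(2f+1)$, then its $f$-local safety has a certificate verifiable in polynomial time. If $f'\ge C'\lambda^2(2f+1)$, its $f$-local safety can be established in polynomial time. Unless* NP $\subseteq$ QP, *for every $\varepsilon>0$ no polynomial-time algorithm distinguishes networks that fail for $f=1$ from those that are safe for $f=\lfloor(\log n)^{1-\varepsilon}\rfloor$.*

## VI. Conclusion and Discussion

We have shown that a logarithmic surplus of robustness always yields an efficiently checkable guarantee against locally bounded adversaries. Unless coNP $\subseteq$ NQP, the exponent of this logarithm cannot be lowered.

We have not obtained a polynomial-time algorithm with loss $O(\log n)$. By Lemma 1, it would suffice to compute a walk as in Lemma 4. By Remark 1, NP-hardness is unlikely to be the obstacle. Our constants are also far too large for direct use, although the soundness of both tests (Lemmas 2 and 6) does not depend on them.

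## Appendix

We need an alternative way to verify (3).

**Lemma 8.** *Let $a_1,\dots,a_d$ be vectors and let $\alpha,\tau>0$. Suppose that for each $j$ in a set of $D$ indices there is a vector $\xi_j$ with*
$$\|\xi_j\|\le1,\qquad\langle\xi_j,a_j\rangle\ge\alpha,\qquad\sum_i|\langle\xi_j,a_i\rangle|\le\tau.$$
*Then, for all real $(b_i)$,*
$$\Pr\Big[\sum_i|b_i-\langle g,a_i\rangle|\le D\alpha/20\Big]\le e^{-D\alpha/(20\tau)}.$$

*Proof.* Write $N_J(g)=\sum_{i\in J}|b_i-\langle g,a_i\rangle|$. Take one of the $D$ indices $j$ and a set $J$ not containing it. Reweight the Gaussian measure by $e^{-N_J/\tau}$. Write $g=g_0+t\xi_j$ with $g_0\perp\xi_j$, and condition on $g_0$.

The function $N_J/\tau$ is 1-Lipschitz in $t$. Hence the conditional density $q$ of $t$ satisfies $q(t+s)q(t-s)\ge q(t)^2e^{-3s}$ for $0\le s\le1$. It follows that
$$1\ge\int_0^1\big(q(t+s)+q(t-s)\big)\,ds\ge2q(t)\int_0^1e^{-3s/2}\,ds\ge q(t).$$

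The quantity $b_j-\langle g,a_j\rangle$ has slope at least $\alpha$ in absolute value. It therefore exceeds $\alpha/4$ in absolute value with probability at least $1/2$. Since $\alpha\le\tau$,
$$\frac{\mathbb E\,e^{-N_{J\cup\{j\}}/\tau}}{\mathbb E\,e^{-N_J/\tau}}\le\frac{1+e^{-\alpha/(4\tau)}}2\le e^{-\alpha/(10\tau)}.$$
Add the $D$ indices one at a time and apply Markov's inequality. ∎

*Proof of Lemma 7.* By (1), $\beta_u=\sum_{v\notin\mathcal R}\mu(v)\eta_v$. To apply Lemma 3, we split each $y_v$ into sparse layers, using the thresholding operation of the Misra–Gries summary [19].

**Layers.** Let $L=\lfloor\log_2n\rfloor+1$. For $w\in\mathcal R$, put $c_w^0=y_w$ and $c_w^\ell=0$ for $\ell>0$. At a gate $v$, put $t_v^0=0$. For $\ell=0,\dots,L-1$, define
$$z=t_v^\ell+\sum_jp_{vj}c_j^\ell,\qquad t_v^{\ell+1}=\min(z,\theta),\qquad c_v^\ell=z-t_v^{\ell+1}.$$
The minimum is taken coordinatewise, and $\theta\ge0$ is the largest number with $\|\min(z,\theta)\|_1\ge2^{\ell+1}\theta$. This construction has three properties.

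- The support $T_v^\ell$ of $c_v^\ell$ has fewer than $2^{\ell+1}$ elements, since otherwise $\theta$ could be increased.
- We have $\|t_v^\ell\|_\infty\le2^{-\ell}\|t_v^\ell\|_1$, and hence $2^{\ell/2}\|t_v^\ell\|_2\le\|t_v^\ell\|_1$.
- We have $t_v^L=0$ because $2^L>n$, and hence $y_v=\sum_\ell c_v^\ell$.

Let $o_v=\sum_\ell\|t_v^\ell\|_1$. Applying (1) to the scalars $\sum_\ell\ell\|c_v^\ell\|_1$ gives
$$\sum_{v\notin\mathcal R}\mu(v)o_v\le L.\tag{6}$$
Define $\psi_v=\big(\beta_v,(2^{\ell/2}c_v^\ell)_\ell\big)$. Then $\|\Delta_v\|=1$ on $\mathcal R$, and $\|\Delta_v\|\le\eta_v+2o_v$ at gates.

**Three kinds of gates.** Put $M=d/r$, $H=320\lambda$ and $\Gamma=\sqrt{2L+1}$. Take $C'$ large enough that $M\ge2H$.

First, the gates with $\eta_v\le1/(16n)$ contribute at most $1/16$ to $\beta_u$.

Second, the gates with $M\eta_v<H(\eta_v+o_v)$ have $\eta_v\le2Ho_v/M$. By (6), they contribute at most $2HL/M$. Set $\gamma_v=0$ at both of these kinds of gate.

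Now fix any remaining gate, and drop the subscript $v$. No weight could be doubled there, and doubling $W_j$ can violate only the inequalities (5) with index $j$. So each $j$ has a test $h$ with
$$4rp_j\varphi_j(h)>\sigma,\qquad\text{where }\sigma=\eta+\sum_ip_i|\varphi_i(h)|.$$

Let $\xi=\big(-1,(2^{-\ell/2}h\,1_{T^\ell})_\ell\big)$, so that $\|\xi\|\le\Gamma$. For each $i\in I_v$,
$$0\le\varphi_i(h)-\langle\xi,\psi_i\rangle\le R_i,\qquad\text{where }R_i=\sum_\ell c_i^\ell(\mathcal V\setminus T^\ell).$$
Outside $T^\ell$, the vector $z$ of layer $\ell$ equals $t^{\ell+1}$. Therefore $\sum_ip_iR_i\le o$.

The number of indices with $p_jR_j>\eta/(8r)$ is at most $8ro/\eta\le8d/H\le d/2$. Each of the other indices $j$, with its own $h$ and $\xi$, satisfies
$$p_j\langle\xi,\psi_j\rangle\ge\frac\sigma{8r},\qquad\sum_ip_i|\langle\xi,\psi_i\rangle|\le\sigma+o.$$

Multiply $\xi$ by $\eta/(\sigma\Gamma)$, noting that $\eta\le\sigma$. Lemma 8 then applies with $a_i=p_i\psi_i$, $D\ge d/2$, $\alpha=\eta/(8r\Gamma)$ and $\tau=(\eta+o)/\Gamma$. Its failure probability is at most
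$$\exp\Big(-\frac{M\eta}{320(\eta+o)}\Big)\le e^{-\lambda}=\frac1{4n}.$$
Thus (3) holds with $\gamma_v=M\eta_v/(320\Gamma)$.

**Summation.** Lemma 3 and (6) give
$$\beta_u\le\frac1{16}+\frac{2HL}M+\frac{320\,\Gamma\sqrt{2\lambda}}M\,(1+2L+\beta_u).$$
Since $L=O(\lambda)$ and $M\ge C'\lambda^2$, this implies $\beta_u\le1/4$ for sufficiently large $C'$. ∎

## References

[1] H. Zhang and S. Sundaram, "Robustness of information diffusion algorithms to locally bounded adversaries," *Proc. American Control Conference*, 2012.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[3] H. Zhang, E. Fata and S. Sundaram, "A notion of robustness in complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 2, 2015. See also arXiv:1203.6119.

[4] H. J. LeBlanc and X. Koutsoukos, "Algorithms for determining network robustness," *Proc. HiCoNS*, 2013.

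[5] J. Usevitch and D. Panagou, "Determining r- and (r,s)-robustness of digraphs using mixed integer linear programming," *Automatica*, vol. 111, 2020.

[6] Y. Yi, Y. Wang, X. He, S. Patterson and K. H. Johansson, "A sample-based algorithm for approximately testing r-robustness of a digraph," arXiv:2207.12110.

[7] E. M. Shahrivar, M. Pirani and S. Sundaram, "Spectral and structural properties of random interdependent networks," *Automatica*, vol. 83, 2017.

[8] H. Lee and D. Panagou, "Fully Byzantine-resilient distributed multi-agent Q-learning," arXiv:2604.02791.

[9] M. Charikar, N. Gupta and R. Schwartz, "Local guarantees in graph cuts and clustering," *Proc. IPCO*, 2017.

[10] D. Aharonov and O. Regev, "Lattice problems in NP ∩ coNP," *J. ACM*, vol. 52, 2005.

[11] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Proc. Symp. Mathematical Theory of Automata*, 1962.

[12] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, vol. 8, 1941.

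[13] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[14] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[16] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[17] S. Goldwasser, Y. T. Kalai and G. N. Rothblum, "Delegating computation: interactive proofs for muggles," *J. ACM*, vol. 62, 2015.

[18] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[19] J. Misra and D. Gries, "Finding repeated elements," *Sci. Comput. Program.*, vol. 2, 1982.
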